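# Monotonicity and Admissibility in False Discovery Rate Control with E-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple testing procedure is increasing if raising the e-values never removes a discovery. We ask whether a procedure that reports one rejection set, and controls the false discovery rate (FDR) under arbitrary dependence, can be both increasing and admissible. Such procedures exist at every level below $1/2$, but at the usual levels they have almost no power against signals in unknown positions. With $s$ signals placed at random among $K$ hypotheses, their true positive rate is at most about $\alpha s/(K-s)$, even as the signal strength tends to infinity. At level $0.05$ and for every $K\ge3$, any increasing procedure that dominates the e-Benjamini–Hochberg (eBH) procedure, or a Bonferroni procedure at any positive level, can be strictly improved on an open set. At levels below $1/K$, the two properties force a hierarchy in which each hypothesis can veto all later ones. We also construct the largest increasing rank-based selection from the mean closed eBH procedure. It is computable in polynomial time and is essentially unimprovable among increasing rank-based procedures.

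**Keywords:** Multiple testing, closed eBH procedure, arbitrary dependence, impossibility theorem, fixed-sequence testing

## 1 Introduction

Stronger evidence is usually expected to preserve the discoveries already made. The eBH procedure of Wang and Ramdas (2022) has this property. It matters, for instance, when evidence accumulates and rejections should not be retracted (Tavyrikov et al., 2025).

However, eBH can be uniformly improved, as the closed eBH procedure of Xu et al. (2025) shows. Building on the characterization of e-merging functions (Wang, 2025; Clerico, 2026), Sun and Wang (2026) proved that every valid procedure has an admissible improvement of weighted-mean closed eBH form. They treated both simultaneous procedures, which certify a collection of sets, and point procedures, which report one set.

Two of their observations lead to our question. Their Lemma A.1 shows that an admissible simultaneous procedure is necessarily increasing. Their Section 6.2 shows, by an example with a tie, that symmetry can force a selection from mean closed eBH to lose a discovery. One might expect that a different tie-breaking rule, or different weights, would remove this defect. We therefore ask:

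> Can an admissible point procedure be increasing, and how much power can it then have?

We show that the defect persists under every choice of weights and selection rule that retains a basic degree of power. For a concrete case, take $\alpha=0.05$ and $K=5000$ Gaussian tests with likelihood-ratio e-values. Place $500$ signals of ten standard deviations at random. The Bonferroni procedure finds on average more than $99.9\%$ of them. Every increasing admissible procedure finds less than $0.8\%$.

To our knowledge, this question has not been studied. De Heide (2026) notes that growing collections of certified sets need not yield nested reports. The term "monotone" in Goeman et al. (2021) refers to enlarging the family of hypotheses, which is a different property. Cohen and Sackrowitz (2005) proved inadmissibility of step-up procedures for a vector risk in a Gaussian model, whereas we use pointwise dominance under an FDR constraint. Our conclusions resemble the impossibility theorems of Arrow (1951) and Muller and Satterthwaite (1977), although the proofs do not use them.

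### 1.1 Contributions

Our results fall into three groups.

1. **On the conflict between the two properties.**
   - (a) At rational levels, an increasing admissible procedure has very little average power, however strong the signals are (Theorem 3.1 and Corollary 3.2).
   - (b) An increasing procedure that dominates a Bonferroni procedure can be improved on an open set of finite inputs. This holds for all $K\ge3$ if $1/\alpha$ is an integer, and for all large $K$ at any level below $1/2$ (Theorem 3.3).

2. **On procedures with both properties.**
   - (a) For $\alpha<1/K$, every such procedure has a linear hierarchy of vetoes (Theorem 4.1).
   - (b) An explicit fixed-sequence procedure has both properties at every level below $1/2$ (Theorem 4.2).

3. **On the best increasing procedure based on ranks.** We construct the largest increasing rank-based selection from mean closed eBH. At every level below $1/2$, a valid increasing rank-based improvement can only add the last hypothesis when all others are already rejected (Theorem 5.2).

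The main arguments are given in the text. Appendix A contains the remaining proofs, and Appendix B contains two examples.

## 2 Point procedures and certified sets

Throughout, $K\ge3$ and $\alpha\in(0,1/2)$. Write $[j]=\{1,\dots,j\}$, $[0]=\varnothing$, $\mathcal K=[K]$, and
$$\mathrm{FDP}_A(R)=\frac{|A\cap R|}{|R|\vee1}.$$

We use the framework of Sun and Wang (2026). A *point procedure* is a measurable map $D:[0,\infty]^K\to2^{\mathcal K}$. It belongs to $\mathrm{PP}_\alpha$ if $\mathbb E[\mathrm{FDP}_N(D(\mathbf E))]\le\alpha$ for every $N\subseteq\mathcal K$ and every random vector $\mathbf E$ with $\mathbb E[E_i]\le1$ for $i\in N$. A procedure $G$ *dominates* $D$ if $D(\mathbf e)\subseteq G(\mathbf e)$ for all $\mathbf e$. A member of $\mathrm{PP}_\alpha$ is *admissible* if no other member dominates it. A procedure is *symmetric* if it commutes with relabeling the hypotheses.

**Definition 2.1.** A point procedure $D$ is *increasing* if $\mathbf e\le\mathbf e'$ coordinatewise implies $D(\mathbf e)\subseteq D(\mathbf e')$.

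It is convenient to regard procedures as functions of $\mathbf x=\alpha\mathbf e$. Vectors named $\mathbf x,\mathbf y,\mathbf z,\mathbf v$ are always on this scale. We write $\mathbf 1_i$ for the $i$th unit vector and $\mathbf 1$ for the vector of ones.

A *weight system* $\lambda$ assigns a probability vector $(\lambda_0^A,(\lambda_i^A)_{i\in A})$ to each nonempty $A\subseteq\mathcal K$. Put
$$L_A(\mathbf x)=\alpha\lambda_0^A+\sum_{i\in A}\lambda_i^Ax_i,$$
with $L_A(\mathbf x)=\infty$ if $x_i=\infty$ for some $i\in A$. The system is *constant-free* if all $\lambda_0^A$ vanish, and *strictly positive* if $\lambda_i^A>0$ whenever $i\in A$. The weighted-mean closed eBH procedure is
$$\mathcal C_\lambda(\mathbf x)=\{R\subseteq\mathcal K:\ \mathrm{FDP}_A(R)\le L_A(\mathbf x)\text{ for all nonempty }A\}.$$
Its members are called *certified*, and a certified set stays certified when $\mathbf x$ increases. The mean closed eBH procedure $\mathcal C_{\mathsf m}$ has $L_A(\mathbf x)=\bar x_A$, the average over $A$. A *maximal selection* chooses an inclusion-maximal member of $\mathcal C_\lambda(\mathbf x)$ at each input.

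We rely on the following representation.

**Theorem 2.2** (Xu et al., 2025, Theorem 14; Sun and Wang, 2026, Theorem 5.1 and Proposition 6.3). *A point procedure $D$ belongs to $\mathrm{PP}_\alpha$ if and only if some $\lambda$ satisfies $D(\mathbf x)\in\mathcal C_\lambda(\mathbf x)$ for all $\mathbf x$. If $D$ is symmetric, one may take $L_A(\mathbf x)=\alpha+\sigma_{|A|}(\bar x_A-\alpha)$ for finite $\bar x_A$, with $\sigma_1,\dots,\sigma_K\in[0,1]$.*

In this case we say that $\lambda$ *certifies* $D$.

**Lemma 2.3.**

1. *An admissible procedure is a maximal selection for every $\lambda$ that certifies it.*
2. *If $L_A(\mathbf x)\ge1$ for every $A$ meeting $H$, then every maximal member of $\mathcal C_\lambda(\mathbf x)$ contains $H$.*
3. *Suppose that $\alpha<1/K$, or that $\alpha=1/K$ and $\lambda$ is strictly positive. Then some constant-free $\mu$ satisfies $\mu_i^A\ge\lambda_i^A$ for $i\in A$ and $\mathcal C_\lambda(\mathbf x)\subseteq\mathcal C_\mu(\mathbf x)$ for all $\mathbf x$.*

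*Proof.* For part 1, a nonmaximal output could be enlarged at a single input, and Theorem 2.2 would preserve validity. For part 2, adding $H$ to a set cannot increase $\mathrm{FDP}_A$ when $A\cap H=\varnothing$.

For part 3, every nonzero FDP is at least $1/K\ge\alpha$. If $\lambda_0^A<1$, put $\mu_i^A=\lambda_i^A/(1-\lambda_0^A)$. This divides $L_A-\alpha$ by $1-\lambda_0^A$, so it preserves every inequality $L_A\ge t$ with $t\ge\alpha$. If $\lambda_0^A=1$, then the finite value $L_A=\alpha<1/K$ allows no nonzero FDP, and any constant-free $\mu^A$ works. ∎

## 3 The conflict between monotonicity and admissibility

### 3.1 Main results

Call $j\notin H$ *reachable from $H$* if $j\in D(\mathbf e)$ for some $\mathbf e$ with $e_j<\infty$ and $e_i<1$ for all $i\notin H\cup\{j\}$. The e-values in $H\cup\{j\}$ may be as large as we like. Under eBH, every hypothesis is reachable from the empty set.

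**Theorem 3.1.** *Let $\alpha=k/r$ for positive integers $k<r<K$, not necessarily coprime. If $D\in\mathrm{PP}_\alpha$ is increasing and admissible, then at most $k+1$ hypotheses are reachable from any set of size less than $r-k$.*

**Corollary 3.2.** *In the setting of Theorem 3.1, let $1\le s\le r-k$. Let the set $T$ of non-nulls be uniformly distributed over the subsets of size $s$, and let $\mathbf E$ be finite, with any conditional distribution given $T$. Then*
$$\mathbb E\left[\frac{|D(\mathbf E)\cap T|}{s}\right]\le\frac{k+1}{K-s+1}+\mathbb P\Big(\max_{i\notin T}E_i\ge1\Big).\tag{1}$$

*Proof.* Choose $J$ uniformly from $T$, so that the left-hand side is $\mathbb P(J\in D(\mathbf E))$. Given $H=T\setminus\{J\}$, the index $J$ is uniform on the $K-s+1$ indices outside $H$. If all null e-values are below one and $J$ is rejected, then $J$ is reachable from $H$. ∎

At $\alpha=0.05$ we may take $k=\lceil s/19\rceil$, provided $20k<K$. Suppose that $E_i=\exp(\mu X_i-\mu^2/2)$, with $X_i\sim\mathcal N(0,1)$ for nulls and $X_i\sim\mathcal N(\mu,1)$ otherwise. The last term of (1) is then at most $(K-s)\Phi(-\mu/2)$, which vanishes as $\mu\to\infty$. For $K=5000$, $s=500$ and $\mu=10$, the bound is
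$$\frac{28}{4501}+4500\,\Phi(-5)<0.008.$$

The proof of Theorem 3.1 uses admissibility and monotonicity on the whole domain $[0,\infty]^K$. The next result shows that the conflict also occurs at finite inputs, and on a set of positive Lebesgue measure. Let $\mathrm{Bonf}_\beta(\mathbf e)=\{i:e_i\ge K/\beta\}$.

**Theorem 3.3.** *Let $D\in\mathrm{PP}_\alpha$ be increasing and dominate $\mathrm{Bonf}_\beta$ for some $\beta>0$. Suppose that one of the following holds:*

- *(a) $\alpha\le1/K$;*
- *(b) $\alpha$ is a fraction with denominator less than $K$;*
- *(c) $\alpha>2/K$ and $\beta>21\alpha/\sqrt K$.*

*Then some $G\in\mathrm{PP}_\alpha$ dominates $D$ and rejects strictly more on a nonempty open subset of $(0,\infty)^K$.*

If $1/\alpha$ is an integer, then (a) or (b) holds for every $K\ge3$. Thus no admissible improvement of eBH is increasing at the levels $0.01$, $0.05$ or $0.1$. For arbitrary fixed $\alpha$ and $\beta$, condition (c) holds once $K$ is large.

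Some restrictions are necessary. For two hypotheses, point mean closed eBH is admissible and rejects the largest certified set (Sun and Wang, 2026, Theorem 4.2 and Section 6.2), so it is also increasing. For each $K\ge3$, Example B.1 gives an exception at levels just above $1/K$.

### 3.2 Two candidates for one place

Both theorems rest on one construction. We find an input at which either of two hypotheses can be added after a small increase in its own e-value. Maximality forces each to be added when it alone is increased. Monotonicity then forces both to be added when both are increased, although the FDR constraint has room for only one.

**Lemma 3.4.** *Let $1\le k<r<K$, $\tau=k/r$, $|H|=r-k$ and $F=\mathcal K\setminus H$. Fix the coordinates in $H$ at values for which $L_A\ge1$ whenever $A$ meets $H$. Let $S$ be an increasing maximal selection as the other coordinates range over $[0,\infty)^F$.*

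1. *Suppose that $L_F(\mathbf z)<\tau$ and $L_A(\mathbf z)\ge(k-1)/(r-1)$ for all nonempty $A\subseteq F$. Then $S(\mathbf z)=H\cup B$ for some $B\subseteq F$ with $|B|=k-1$.*

2. *Suppose in addition that $d>0$ and distinct $i,j\in F\setminus B$ satisfy, for both $l=i$ and $l=j$,*
$$L_{F\setminus\{l\}}(\mathbf z)<\tau,\qquad L_A(\mathbf z+d\mathbf 1_l)\ge\tau\ \text{ whenever } B\cup\{l\}\subseteq A\subseteq F.$$
*Then*
$$L_F(\mathbf z)+d(\lambda_i^F+\lambda_j^F)\ge\frac{k+1}{r+1}.\tag{2}$$

3. *Suppose that $\tau=\alpha$ or $\lambda$ is constant-free. Let $\mathbf z_\eta$ equal $\tau-\eta$ on $F$. Let $B\subseteq F$ have size $k-1$ and be contained in $S(\mathbf z_\eta)$ for all small $\eta>0$. Then at most one $l\in F\setminus B$ satisfies*
$$\lambda_l^A>0\ \text{ whenever } B\cup\{l\}\subseteq A\subseteq F.\tag{3}$$

*Proof.* By Lemma 2.3, every output contains $H$. For $U\subseteq F$, the ratio $\mathrm{FDP}_F(H\cup U)=|U|/(r-k+|U|)$ is strictly increasing in $|U|$. At sizes $k-1$, $k$ and $k+1$ it equals $(k-1)/(r-1)$, $\tau$ and $(k+1)/(r+1)$.

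*Part 1.* At $\mathbf z$, the set $H\cup U$ is certified exactly when $|U|\le k-1$. The claim follows from maximality.

*Part 2.* The set $H\cup B\cup\{l\}$ is certified at $\mathbf z+d\mathbf 1_l$. Indeed, the assumption covers the subsets of $F$ containing $B\cup\{l\}$, and the other subsets have FDP at most $(k-1)/r$. By monotonicity and maximality, $S(\mathbf z+d\mathbf 1_l)$ strictly contains $H\cup B$. It must contain $l$, since otherwise its FDP on $F\setminus\{l\}$ would be at least $\tau$.

By monotonicity, $S(\mathbf z+d\mathbf 1_i+d\mathbf 1_j)$ contains $H\cup B\cup\{i,j\}$. The constraint for $F$ gives (2).

*Part 3.* Suppose that $i\ne j$ both satisfy (3), and let $w>0$ be the least of the weights involved. For $A\subseteq F$,
$$L_A(\mathbf z_\eta)=\tau-\eta\sum_{l\in A}\lambda_l^A\ge\tau-\eta.$$
This value is below $\tau$ for $A=F$, $F\setminus\{i\}$ and $F\setminus\{j\}$, since each of these sets contains $B\cup\{i\}$ or $B\cup\{j\}$. For small $\eta$, part 1 therefore gives $S(\mathbf z_\eta)=H\cup B$, and part 2 applies with $d=\eta/w$. Hence $\tau+\eta/w\ge(k+1)/(r+1)$, which fails as $\eta\downarrow0$. ∎

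### 3.3 Proofs of the main results

*Proof of Theorem 3.1.* Let $\lambda$ certify $D$, so that $D$ is a maximal selection. Suppose that $k+2$ hypotheses are reachable from a set $H_0$ with $|H_0|<r-k$. Since $K\ge r+1$, we can enlarge $H_0$ to size $r-k-1$ while avoiding these hypotheses. They remain reachable. Put $F_0=\mathcal K\setminus H_0$.

*Step 1: the output before a further signal appears.* Let $\mathbf v_\eta$ equal $\infty$ on $H_0$ and $\alpha-\eta$ on $F_0$. Since $r>2k$,
$$\frac{k-1}{r-2}<\alpha<\frac{k}{r-1}.$$
For small $\eta>0$ and $U\subseteq F_0$, the set $H_0\cup U$ is thus certified at $\mathbf v_\eta$ exactly when $|U|\le k-1$. Hence $D(\mathbf v_\eta)=H_0\cup B$ with $B\subseteq F_0$ and $|B|=k-1$. By monotonicity, $B$ is the same for all small $\eta$. Fix a set $J$ of three reachable hypotheses outside $B$.

*Step 2: reachability gives positive weights.* By monotonicity, we can choose a small $\eta>0$ and a finite $M$ such that $j\in D(\mathbf v_\eta+M\mathbf 1_j)$ for each $j\in J$. Write this output as a disjoint union
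$$D(\mathbf v_\eta+M\mathbf 1_j)=H_0\cup B\cup\{j\}\cup U_j.$$
The constraint for $F_0\setminus\{j\}$ reads
$$\frac{k-1+|U_j|}{r-1+|U_j|}\le\alpha-\eta\sum_{i\in F_0\setminus\{j\}}\lambda_i^{F_0\setminus\{j\}}.$$
Consequently $|U_j|\le1$, and
$$U_j\ne\varnothing\quad\Longrightarrow\quad\lambda_i^{F_0\setminus\{j\}}=0\ \text{ for all } i\in F_0\setminus\{j\}.\tag{4}$$
If $B\cup\{j\}\cup U_j\subseteq A\subseteq F_0$, then the FDP of this output on $A$ is at least $k/(r-1)>\alpha\ge L_A(\mathbf v_\eta)$. Therefore
$$\lambda_j^A>0\ \text{ whenever } B\cup\{j\}\cup U_j\subseteq A\subseteq F_0.\tag{5}$$

*Step 3: each $U_j$ is empty.* Write $J=\{i,j,h\}$ and suppose that $U_j\ne\varnothing$. Compare (4) with (5), the latter applied to $i$ and $A=F_0\setminus\{j\}$. They are compatible only if $U_i=\{j\}$. Likewise $U_h=\{j\}$. Since $U_i\neq\varnothing$, the same argument with $i$ in place of $j$ gives $U_h=\{i\}$, a contradiction.

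*Step 4: two candidates for one place.* Set $H=H_0\cup\{h\}$ and fix its coordinates at $\infty$. The vectors $\mathbf z_\eta$ of Lemma 3.4 satisfy $\mathbf z_\eta\ge\mathbf v_\eta$, so $B\subseteq D(\mathbf z_\eta)$ for all small $\eta$. By (5) and Step 3, both $i$ and $j$ satisfy (3). This contradicts part 3 of the lemma. ∎

*Proof of Theorem 3.3.* Let $\lambda$ certify $D$.

*Step 1: all weights are positive.* At $\mathbf x=(\alpha K/\beta)\mathbf 1_i$, the output $R$ contains $i$. If $R\ne\{i\}$, then $A=R\setminus\{i\}$ has $\mathrm{FDP}_A(R)\ge1/2>\alpha\ge L_A(\mathbf x)$, which is impossible. Thus $R=\{i\}$, and $L_A(\mathbf x)\ge1$ for every $A\ni i$. It follows that
$$\lambda_i^A\ge w:=\frac{(1-\alpha)\beta}{\alpha K}\qquad\text{for all } i\in A.\tag{6}$$
In case (a), Lemma 2.3 lets us also assume that $\lambda$ is constant-free.

*Step 2: reduction to a maximal selection.* For finite $\mathbf x$, let $S(\mathbf x)=\bigcap_{\varepsilon>0}D(\mathbf x+\varepsilon\mathbf 1)$. Since $D$ is increasing and takes finitely many values, $S(\mathbf x)=D(\mathbf x+\varepsilon\mathbf 1)$ for all small $\varepsilon>0$. The map $S$ is increasing, and $S(\mathbf x)$ is certified at $\mathbf x$ by continuity of the $L_A$.

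Suppose that $S(\mathbf x)\subsetneq R\in\mathcal C_\lambda(\mathbf x)$ for some $\mathbf x$. On a small open box $\prod_i(x_i,x_i+\varepsilon)$, the output of $D$ is $S(\mathbf x)$, while $R$ is certified. Replacing the output by $R$ on this box gives the required $G$. It remains to rule out that $S$ is a maximal selection on $[0,\infty)^K$.

*Step 3: the contradiction.* In case (a), take $k=1$ and $r=K-1$. In case (b), take $k/r=\alpha$ with $r<K$. Fix any $r-k$ coordinates at $1/w$. By part 1 of Lemma 3.4 and monotonicity, $S(\mathbf z_\eta)=H\cup B$ for all small $\eta$, with a fixed $B$ of size $k-1$. By (6), all $K-r+1\ge2$ elements of $F\setminus B$ satisfy (3), contradicting part 3.

Case (c) uses a rational approximation to $\alpha$ and is completed in Appendix A.1. ∎

## 4 Procedures that are increasing and admissible

### 4.1 A hierarchy of vetoes

Without constant terms, the obstruction has an explicit form.

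**Theorem 4.1.** *Let $D$ be increasing. Suppose either that $\alpha<1/K$ and $D$ is admissible, or that $D$ is a maximal selection for a constant-free weight system. Then there is a linear order $\prec$ on $\mathcal K$ such that*
$$i\prec j,\quad j\in D(\mathbf e),\quad e_j<\infty\quad\Longrightarrow\quad e_i\ge\frac{2}{\alpha K}.\tag{7}$$

*Proof.* By Lemma 2.3, the first case reduces to the second. Apply part 3 of Lemma 3.4 with $k=1$, $r=K-1$ and $F=\{i,j\}$, the other coordinates being infinite. Since $\lambda_i^{\{i\}}=\lambda_j^{\{j\}}=1$, one of the two weights of $\{i,j\}$ must vanish. Write $i\prec j$ if $\lambda_i^{\{i,j\}}=1$. Exactly one of $i\prec j$ and $j\prec i$ holds.

We first prove (7). Suppose that $i\prec j$, $j\in D(\mathbf x)$, $x_j<\infty$ and $x_i<2/K$. Raise all other coordinates to $\infty$ to obtain $\mathbf y$. The constraint for $\{i,j\}$ excludes $\mathcal K$, so $D(\mathbf y)=\mathcal K\setminus\{i\}$. The same constraint then gives $x_i\ge1/(K-1)$. Now lower $y_j$ to zero. At this smaller input, $\mathcal K\setminus\{j\}$ is the largest certified set. It contains $i$, contradicting monotonicity.

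It remains to exclude a cycle $1\prec2\prec3\prec1$. After rotating labels, assume that $\lambda_1^{\{1,2,3\}}>0$. For large finite $M$, the set $\mathcal K\setminus\{3\}$ is certified at
$$\mathbf x=\Big(M,\frac1{K-1},\frac1{K-1},\infty,\dots,\infty\Big).$$
Since $1/(K-1)<2/K$, implication (7) excludes both $1$ and $3$ from $D(\mathbf x)$. Thus $D(\mathbf x)\subsetneq\mathcal K\setminus\{3\}$, contradicting maximality. ∎

For $\alpha<1/K$, a single e-value below $2$ therefore blocks every later hypothesis with a finite e-value. At most one hypothesis is reachable from any set, and (1) holds for every $s$ with $k+1$ replaced by $1$.

### 4.2 An admissible fixed-sequence procedure

Theorem 4.1 suggests looking among procedures that test in a prescribed order. Such procedures were studied for p-values by G'Sell et al. (2016) and Lynch et al. (2017).

On finite inputs, our procedure rejects $[k]$ for the largest $k\ge0$ such that
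$$e_i\ge\frac{k-i+1}{\alpha k}\qquad\text{for all } i\le k \text{ with } K-i+1>\alpha K.$$

To define it on all inputs, call $A$ *thin* if $|A\cap[j]|\le\alpha j$ for every $j\in\mathcal K$. Subsets of thin sets are thin. Given $\mathbf x$, let $F$ be the set of finite coordinates, $F_i=F\cap\{i,\dots,K\}$ and $R_k=(\mathcal K\setminus F)\cup[k]$. Call $k\in\{0,\dots,K\}$ *feasible* if
$$x_i\ge\mathrm{FDP}_{F_i}(R_k)\qquad\text{for every } i\in F \text{ such that } F_i \text{ is not thin}.\tag{8}$$
Let $\mathrm{Seq}_\alpha(\mathbf x)=R_k$ for the largest feasible $k$.

**Theorem 4.2.** *The procedure $\mathrm{Seq}_\alpha$ belongs to $\mathrm{PP}_\alpha$ and is increasing and admissible.*

*Proof sketch.* The procedure is certified by $L_A=\alpha$ for thin $A$ and $L_A=x_{\min A}$ otherwise. Any valid improvement must use these same weights on the sets that are not thin. Moving its rejections to the front of the order then shows that it cannot reject more. The full proof is in Appendix A.2.

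These weights are not strictly positive, so the admissibility theorem of Sun and Wang (2026, Theorem 4.2) does not cover this procedure.

## 5 The largest increasing rank procedure

When the signal positions are unknown, a user who wants monotonicity should look for the best procedure within an increasing class. Call $D$ a *rank procedure* if it is symmetric and if $j\in D(\mathbf e)$ and $e_i\ge e_j$ imply $i\in D(\mathbf e)$. The eBH procedure is an increasing rank procedure whose output lies in $\mathcal C_{\mathsf m}$ (Xu et al., 2025).

Suppose that an increasing rank procedure rejects the top $l$ e-values. If the next e-value is raised to the $l$th, it must reject at least $l+1$. Repeating this operation must eventually lead to the rejection of all hypotheses. We turn this necessary condition into a construction.

For a sorted vector $y_1\ge\dots\ge y_K$ and $l<K$, define $P_l\mathbf y$ as follows. If $[l]\in\mathcal C_{\mathsf m}(\mathbf y)$, replace $y_{l+1}$ by $y_l$. Otherwise leave $\mathbf y$ unchanged. Define sets of sorted vectors by
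$$Z_K=\{\mathbf y:\mathcal K\in\mathcal C_{\mathsf m}(\mathbf y)\},\qquad Z_l=\{\mathbf y:P_l\mathbf y\in Z_{l+1}\}\quad(1\le l<K).$$

**Definition 5.1.** Let $\mathbf y$ be the decreasing rearrangement of $\alpha\mathbf e$. The *lifted eBH procedure* $\mathrm{eBH}^\uparrow_\alpha$ rejects the hypotheses with the $\kappa$ largest e-values, where $\kappa=\max\{l:\mathbf y\in Z_l\}$ and $\max\varnothing=0$.

**Theorem 5.2.**

1. *$\mathrm{eBH}^\uparrow_\alpha$ is an increasing rank procedure whose output lies in $\mathcal C_{\mathsf m}$. In particular, it belongs to $\mathrm{PP}_\alpha$.*
2. *It dominates every increasing rank procedure whose output lies in $\mathcal C_{\mathsf m}$, including eBH. If $\alpha<1/K$, it dominates every increasing rank procedure in $\mathrm{PP}_\alpha$.*
3. *If an increasing rank procedure $G\in\mathrm{PP}_\alpha$ dominates $\mathrm{eBH}^\uparrow_\alpha$, then the two can differ only at inputs where $\mathrm{eBH}^\uparrow_\alpha$ rejects exactly $K-1$ hypotheses.*

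*Proof of parts 1 and 2.* Each $P_l$ preserves sortedness and the coordinatewise order, and $P_l\mathbf y\ge\mathbf y$. Hence each $Z_l$ is upward closed among sorted vectors, and $Z_1\supseteq\dots\supseteq Z_K$.

If $1\le\kappa<K$, then $P_\kappa\mathbf y\in Z_{\kappa+1}$ but $\mathbf y\notin Z_{\kappa+1}$. So $P_\kappa\mathbf y\ne\mathbf y$, which means that $[\kappa]$ is certified and $y_\kappa>y_{\kappa+1}$. The procedure is therefore a well-defined rank procedure with certified output.

For monotonicity, let $R$ be the output at $\mathbf x$, and raise one coordinate $x_j$ to $x_j'$. The number of rejections does not decrease, so we may assume $1\le\kappa<K$.

- If $j\in R$ or $x'_j<y_\kappa$, then $R$ still indexes the top $\kappa$ values and remains rejected.
- Otherwise $R\cup\{j\}$ indexes the top $\kappa+1$ values. The new sorted vector is at least $P_\kappa\mathbf y$, because $P_\kappa$ replaces the largest unrejected value by $y_\kappa$, whereas we replaced one that is no larger by at least $y_\kappa$. The new vector thus lies in $Z_{\kappa+1}$, and $R$ remains rejected.

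For part 2, let $G$ be an increasing rank procedure with output in $\mathcal C_{\mathsf m}$. We show by downward induction on $l\ge1$ that
$$|G(\mathbf y)|\ge l\quad\Longrightarrow\quad\mathbf y\in Z_l.\tag{9}$$
This is clear for $l=K$. If $|G(\mathbf y)|>l$, use $Z_{l+1}\subseteq Z_l$. If $G(\mathbf y)=[l]$, then $[l]$ is certified, so $P_l$ ties positions $l$ and $l+1$. Monotonicity and the rank property give $G(P_l\mathbf y)\supseteq[l+1]$. Hence $P_l\mathbf y\in Z_{l+1}$, which proves (9).

Finally, let $\alpha<1/K$. The normalization in Lemma 2.3 turns the symmetric weights of Theorem 2.2 into arithmetic means. Every symmetric member of $\mathrm{PP}_\alpha$ then has its output in $\mathcal C_{\mathsf m}$. ∎

Part 3 is proved in Appendix A.3.

For a sorted vector, the condition $[l]\in\mathcal C_{\mathsf m}(\mathbf y)$ can be checked in $O(K)$ operations (Vovk, 2026, Section 4.2). Membership in $Z_l$ therefore takes $O(K^2)$ operations, and binary search finds $\kappa$ in $O(K^2\log K)$.

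The next result gives a condition under which monotonicity costs no discoveries relative to mean closed eBH.

**Proposition 5.3.** *Let $\mathbf y$ be sorted and $[k]\in\mathcal C_{\mathsf m}(\mathbf y)$. If $y_k\ge\max\{2,(K-k)/(k+1)\}$, then $\mathrm{eBH}^\uparrow_\alpha(\mathbf y)\supseteq[k]$.*

*Proof.* Assume $k<K$. We show that $[k+1]$ is certified at $P_k\mathbf y$. The assumptions then hold for $k+1$ and $P_k\mathbf y$, and iteration gives $\mathbf y\in Z_k$.

Only sets $A\ni k+1$ need checking. Let $a=|A\cap[k]|$, $n=|A|\le a+K-k$ and $u=a/k$. The coordinates in $A\setminus\{k+1\}$ sum to at least $(n-1)a/k$. It therefore suffices that $y_k$ be at least
$$\frac{n(a+1)}{k+1}-\frac{(n-1)a}{k}=\frac{n(k-a)}{k(k+1)}+u\le(1-u)\frac{K-k}{k+1}+2u.$$
This holds by assumption. ∎

In particular, suppose that the unrejected e-values are zero and $k\le(K+1)/3$. The constraint for $\{k,\dots,K\}$ gives $y_k\ge(K-k+1)/k$, so the condition holds automatically. In Example B.2, the lifted procedure makes about $K/3$ discoveries while eBH makes one.

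## 6 Conclusion

Admissibility implies monotonicity for simultaneous procedures. For point procedures at the usual FDR levels, requiring both properties destroys almost all power against signals in unknown positions. A user who wants to find such signals must give up one of the two. Point mean closed eBH keeps admissibility, and lifted eBH keeps monotonicity.

Our results concern deterministic procedures that depend only on the current e-values. We have not classified all increasing admissible procedures, and we do not claim that the rate $K^{-1/2}$ in Theorem 3.3 is sharp. It also remains open whether the power bound (1) has an analogue at irrational levels, or when admissibility is required only on finite inputs. Theorem 3.3 shows that a conflict is present in both settings.

## Appendix A Omitted proofs

### A.1 Omitted proof from Section 3

*Proof of Theorem 3.3, case (c).* Suppose that $S$ is an increasing maximal selection on $[0,\infty)^K$ and that (6) holds. Put $\omega=Kw$. Summing (6) over $i\in A=\mathcal K$ gives $\omega\le1$. Condition (c) and $\alpha<1/2$ give $\omega^2>102/K$.

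By Dirichlet's approximation theorem, there are integers $k$ and $1\le r\le K/2$ with $|r\alpha-k|<2/K$. Since $2/K<\alpha<1/2$, we have $1\le k\le r/2$. Put $\tau=k/r$ and $\varepsilon=2/(rK)$. Then $|\alpha-\tau|<\varepsilon$, and
$$\tau-\frac{k-1}{r-1}=\frac{1-\tau}{r-1}\ge\frac1{3r},\qquad\frac{k+1}{r+1}-\tau=\frac{1-\tau}{r+1}\ge\frac1{3r},\qquad\frac{17\varepsilon}{\omega^2}<\frac1{3r}.\tag{10}$$

Fix $r-k$ coordinates at $1/w$, and let $F$ be the set of the others. Let $\mathbf z$ equal $\alpha-\eta$ on $F$, where $\eta=3\varepsilon/\omega$. Since $\varepsilon+\eta\le4\varepsilon/\omega$, (10) gives
$$L_A(\mathbf z)\ge\alpha-\eta>\frac{k-1}{r-1}\qquad\text{for all nonempty } A\subseteq F.$$
If $A\subseteq F$ and $|A|\ge K/2$, then $L_A(\mathbf z)\le\alpha-\eta\omega/2<\tau$. This covers $F$ and all sets $F\setminus\{l\}$. Part 1 of Lemma 3.4 thus applies and provides a set $B$.

As $|F\setminus B|=K-r+1>K/2$, there are distinct $i,j\in F\setminus B$ with $\lambda_i^F+\lambda_j^F\le4/K$. By (6), the assumptions of part 2 hold with $d=(\varepsilon+\eta)/w$. Hence
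$$\frac{k+1}{r+1}\le\alpha+\frac{4d}{K}\le\tau+\varepsilon+\frac{16\varepsilon}{\omega^2}<\tau+\frac1{3r},$$
contradicting (10). ∎

### A.2 Omitted proof from Section 4

*Proof of Theorem 4.2.*

*Step 1: validity.* Take $\lambda_0^A=1$ for thin $A$, and $\lambda_{\min A}^A=1$ otherwise. Let $k$ be feasible and $A\subseteq F$ be nonempty. If $A$ is thin, then $|A\cap R_k|\le\alpha k\le\alpha|R_k|$. Otherwise let $i=\min A$. The set $F_i\supseteq A$ is not thin, so $\mathrm{FDP}_A(R_k)\le\mathrm{FDP}_{F_i}(R_k)\le x_i$. Thus $R_k$ is certified.

*Step 2: monotonicity.* When $\mathbf x$ increases, each $F_i$ shrinks and each $R_k$ grows. The ratio $\mathrm{FDP}_{F_i}(R_k)=|F_i\cap[k]|/(|R_k|\vee1)$ does not increase, and no new constraint enters (8). Feasible indices therefore stay feasible.

*Step 3: the weights of an improvement.* Let $G\in\mathrm{PP}_\alpha$ dominate $\mathrm{Seq}_\alpha$. From now on, $\lambda$ and $L_A$ refer to a system certifying $G$. We claim that $\lambda_{\min A}^A=1$ whenever $A$ is not thin. As in the admissibility proofs of Sun and Wang (2026), we use infinite coordinates to isolate a constraint.

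Choose $j$ with $\rho:=|A\cap[j]|/j>\alpha$, and define
$$z_i=\begin{cases}|A\cap\{i,\dots,j\}|/j,&i\in A\cap[j],\\ \infty,&i\in[j]\setminus A,\\ 0,&i>j.\end{cases}$$
The index $j$ is feasible at $\mathbf z$, so $G(\mathbf z)\supseteq[j]$. If equality holds, then $L_A(\mathbf z)\ge\rho$. But $L_A(\mathbf z)$ is a convex combination of $z_{\min A}=\rho$ and numbers smaller than $\rho$, so the claim follows for $A$. We obtain equality in three cases, treated in order.

- (i) If $|A|>\alpha K$, choose $j=K$.
- (ii) If $1\in A$, choose $j=1$. By (i), $L_{\{2,\dots,K\}}(\mathbf z)=0$, so $G(\mathbf z)=\{1\}$.
- (iii) Otherwise $\rho<1$. The set $B=(A\cap[j])\cup\{j+1,\dots,K\}$ has size greater than $\alpha j+K-j\ge\alpha K$. By (i), $L_B(\mathbf z)=\rho$. Adding $d\ge1$ hypotheses to $[j]$ would give an FDP of $(\rho j+d)/(j+d)>\rho$ on $B$. Hence $G(\mathbf z)=[j]$.

*Step 4: admissibility.* Fix $\mathbf x$ and put $R=G(\mathbf x)$. This set contains $\mathcal K\setminus F$, so some $k$ satisfies $|R_k|=|R|$. The set $R_k\cap F$ consists of the first $|R\cap F|$ elements of $F$. Hence $|R_k\cap F_i|\le|R\cap F_i|$ for every $i$. If $i\in F$ and $F_i$ is not thin, Step 3 gives
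$$x_i=L_{F_i}(\mathbf x)\ge\mathrm{FDP}_{F_i}(R)\ge\mathrm{FDP}_{F_i}(R_k).$$
So $k$ is feasible and $|\mathrm{Seq}_\alpha(\mathbf x)|\ge|R|$. Therefore $G=\mathrm{Seq}_\alpha$. ∎

### A.3 Omitted proof from Section 5

*Proof of Theorem 5.2, part 3.* Certify $G$ by $L_A=\alpha+\sigma_{|A|}(\bar x_A-\alpha)$. Observe that
$$\mathrm{FDP}_A(G(\mathbf x))=\bar x_A>\alpha\quad\Longrightarrow\quad\sigma_{|A|}=1.\tag{11}$$

*Step 1: $\sigma_n=1$ for $n>\alpha K$.* Take $n$ coordinates equal to $n/K$ and the others infinite. Then $\mathcal K$ belongs to $\mathcal C_{\mathsf m}$, so both procedures reject it, and (11) applies.

*Step 2: $\sigma_n=1$ for $2\le n\le\alpha K$.* Here $K\ge n+3$. With $t=1-1/K$, consider
$$\mathbf y=\big(\infty,\ n/2,\ \underbrace{t,\dots,t}_{K-n-1},\ \underbrace{0,\dots,0}_{n-1}\big).$$
For $2\le l\le K$, set coordinates $2,\dots,l$ equal to $n/2$. We claim that $[l]$ then belongs to $\mathcal C_{\mathsf m}$. Let $A\not\ni1$ contain $a\le l-1$ of these coordinates, $b$ copies of $t$, and $c\le n-1$ zeros. We have $t\ge a/l$ and $ln/2\ge l+n-2\ge a+c$. Thus
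$$\frac{an}{2}+bt\ge(a+b+c)\frac al,$$
as claimed. It follows that $\mathbf y\in Z_2$, so $G(\mathbf y)\supseteq\{1,2\}$.

If this inclusion were strict, the rank property would put every copy of $t$ in $G(\mathbf y)$. The FDP on $\mathcal K\setminus\{1\}$ would then be at least $1-1/(K-n+1)$. However, Step 1 and $(n-2)(K-n-1)\ge0$ give
$$L_{\mathcal K\setminus\{1\}}(\mathbf y)<1-\frac{n}{2(K-1)}\le1-\frac1{K-n+1}.$$
Hence $G(\mathbf y)=\{1,2\}$. Apply (11) to the set consisting of index $2$ and the zeros, which has size $n$ and mean $1/2$.

Thus $G$ satisfies every constraint of $\mathcal C_{\mathsf m}$ with $|A|\ge2$. In the remaining steps, $\mathbf y$ is an arbitrary sorted vector.

*Step 3: outputs other than $\mathcal K$ lie in $\mathcal C_{\mathsf m}$.* Suppose that $G(\mathbf y)=[l]$ with $1\le l<K$. Raising all later coordinates to $y_l$ makes $G$ reject $\mathcal K$. The constraint for $\{l,\dots,K\}$ then gives $y_l\ge(K-l+1)/K\ge1/l$. So $[l]$ also satisfies the singleton constraints.

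*Step 4: (9) holds for $l=K-1$.* Suppose that $|G(\mathbf y)|\ge K-1$ and $\mathbf y\notin Z_K$. We first show that $[K-1]\in\mathcal C_{\mathsf m}(\mathbf y)$. By Step 3, we may assume that $G(\mathbf y)=\mathcal K$. Since $\mathbf y\notin Z_K$, a singleton constraint fails, so $y_K<1/K$. Let $a=|A|$.

- If $A=\{K\}$, the FDP is zero.
- If $K\in A$ and $a\ge2$, then $\bar y_A\ge a/K\ge(a-1)/(K-1)$.
- If $K\notin A$, the constraint for $A\cup\{K\}$ gives
$$\bar y_A\ge\frac{(a+1)^2-1}{aK}=\frac{a+2}{K}\ge\frac a{K-1}.$$

So $[K-1]$ is certified. At $P_{K-1}\mathbf y$, the procedure $G$ rejects $\mathcal K$, and all coordinates are at least $y_{K-1}\ge1/(K-1)$. Hence $P_{K-1}\mathbf y\in Z_K$, that is, $\mathbf y\in Z_{K-1}$.

By Step 3, the induction used for (9) now continues from $l=K-1$ downward. Therefore $|\mathrm{eBH}^\uparrow_\alpha(\mathbf y)|\ge\min\{|G(\mathbf y)|,K-1\}$, which proves the claim. ∎

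## Appendix B Examples

**Example B.1.** This example shows that Theorem 3.3 needs a condition on $(\alpha,\beta,K)$. Let
$$\frac1K<\alpha\le\frac{K^2}{K^3-1},\qquad\sigma=1-\frac1{\alpha K}\in(0,K^{-3}].$$
Use $L_{\{i\}}(\mathbf x)=1/K+\sigma x_i$ for singletons and arithmetic means for larger sets.

A nonempty $R\ne\mathcal K$ is certified exactly when $x_i\ge(1/|R|-1/K)/\sigma$ for all $i\in R$. Indeed, these are the singleton constraints, and they force $x_i\ge K$ on $R$, which implies all other constraints. The certified sets are therefore closed under unions. Let $D$ reject the largest one. Then $D$ is symmetric and increasing. It rejects $i$ whenever $x_i\ge1/\sigma$, so it dominates a Bonferroni procedure.

To prove admissibility, let $G\in\mathrm{PP}_\alpha$ dominate $D$ and be certified by functions $L'_A$. Fix $A$ with $|A|\ge2$. Both procedures reject $\mathcal K$ when $x_i=\infty$ outside $A$ and $x_i=|A|/K+v_i$ on $A$, for all small $\mathbf v$ with zero sum. Taking $\mathbf v=\mathbf 0$ shows that $L'_A$ has no constant term, since $|A|/K>\alpha$. Varying $\mathbf v$ shows that its weights are equal. Thus $L'_A=L_A$.

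Both procedures also reject $\mathcal K$ when $x_i=0$ and all other coordinates are infinite. So the constant term of $L'_{\{i\}}$ is at least $1/K$, and $L'_{\{i\}}\le L_{\{i\}}$ for $x_i\ge\alpha$. If $i\in G(\mathbf x)\ne\mathcal K$, then $L'_{\{i\}}(\mathbf x)\ge1/(K-1)>\alpha$. Hence $x_i>\alpha$, and the constraint for $L_{\{i\}}$ holds as well. If $G(\mathbf x)=\mathcal K$, it holds automatically. Thus $G(\mathbf x)$ is always certified by the $L_A$, and $G=D$.

**Example B.2.** This example shows that lifted eBH can improve greatly on eBH. Let $k=\lfloor(K+1)/3\rfloor$, and put $y_j=(K-j+1)/j$ for $j\le k$ and $y_j=0$ otherwise. Since $y_1=K$ and $y_j<K/j$ for $j\ge2$, eBH rejects one hypothesis.

For $0\le d<k$, we have $y_{k-d}\ge(K-k+1+2d)/k$. The $a$ smallest positive coordinates therefore sum to at least $a(K-k+a)/k$. A set containing exactly $a$ positive coordinates has size at most $K-k+a$, so its mean is at least $a/k$. Hence $[k]\in\mathcal C_{\mathsf m}(\mathbf y)$. By Proposition 5.3, lifted eBH rejects all of $[k]$.
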